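# Reward Calibration Without Covering Numbers: A Short Proof of Finite-Sample Stability for Regularized Exponential Tilting

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit *ridge-regularized reward calibration*, in which an exponential tilt of a base distribution $P_0$ is fitted to a target moment from $n$ Monte Carlo samples. The main theorem of Saravanan and Salla (2026) bounds the parameter, moment, and KL errors of this estimator. Its proof controls the empirical log-partition function uniformly over a ball. We give a short, self-contained proof that looks at a single parameter value. By convexity, the parameter error is controlled by one weighted average, and Jensen's inequality replaces the weights by accept/reject coin flips. The argument gives the theorem with its original hypotheses and constants. It also improves the parameter rate from $\tilde O((m/n)^{1/4})$ to $O(n^{-1/2})$, independently of the number $m$ of constraints. Separately, we give a short proof of the depth bound for unregularized feasibility (Hayakawa et al., 2023), with $2m+2$ in place of $3m+1$.

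## 1 INTRODUCTION

A generative model is *calibrated* to a target $\mu\in\mathbb R^m$ when a chosen statistic $T$ of its output has mean $\mu$. Under standard conditions, the calibrated distribution closest to $P_0$ in KL divergence is an exponential tilt. *Reward calibration* estimates this tilt from samples (Smith et al., 2025), and it breaks down when $\mu$ falls outside the convex hull of the sampled statistics. Saravanan and Salla (2026) add a ridge penalty, which makes the estimator exist for every sample. Their main generalization result, Theorem 3 of their paper, bounds its error with high probability.

Their proof confines both optimizers to a ball, covers the ball by a net, and applies Hoeffding's inequality at each net point. It then passes to logarithms, takes a union bound, extends from the net to the ball, tunes the mesh, and converts objective values into distances. We show that no uniform estimate is needed.

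**Contributions.** (i) We bound the parameter error by the gradient error at one deterministic point (Lemma 1). (ii) We control that error by comparison with rejection sampling, which treats its random numerator and denominator in one step (Lemma 2). (iii) We deduce the main theorem at full strength, along with a dimension-free bound (Theorem 2). No concentration inequality or covering estimate is assumed. (iv) Independently, we prove the depth inequality that Saravanan and Salla quote as their Theorem 1, using Carathéodory's theorem and exchangeability (Theorem 1).

## 2 SETUP: POPULATION AND EMPIRICAL TILTS

Let $T:\mathcal X\to\mathbb R^m$ be measurable, let $X_1,\dots,X_n$ be i.i.d. from $P_0$, and put $t_i:=T(X_i)$. All norms are Euclidean. The log-partition functions and the population tilt are

$$
A(\eta):=\log\mathbb E_{P_0}e^{\eta^\top T},\qquad
A_n(\eta):=\log\frac1n\sum_{i=1}^n e^{\eta^\top t_i},\qquad
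\frac{dQ_\eta}{dP_0}:=e^{\eta^\top T-A(\eta)}. \tag{1}
$$

In Sections 4–5 we make the same assumption as Saravanan and Salla (2026):

$$
\|T\|\le B\quad P_0\text{-a.s.},\qquad \|\mu\|\le B. \tag{2}
$$

We take $B>0$, since all errors vanish when $B=0$. Differentiating (1) gives $\nabla A(\eta)=\mathbb E_{Q_\eta}T$ and $\nabla^2A(\eta)=\operatorname{Cov}_{Q_\eta}(T)$. Hence

$$
\|\nabla A(\eta)\|\le B,\qquad 0\preceq\nabla^2A(\eta)\preceq B^2I. \tag{3}
$$

The same bounds hold almost surely for $A_n$, which is the log-partition function of the empirical measure.

## 3 FEASIBILITY THEORY: DEPTH BY LEAVING ONE POINT OUT

This section concerns the unregularized problem and is not used in the proof of the main theorem. Let $Z,Z_1,Z_2,\dots$ be i.i.d. in $\mathbb R^m$, for instance $Z=T(X)$. Define the feasibility probability, the median sample size, and the halfspace depth by

$$
\begin{aligned}
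p_n(\mu)&:=\mathbb P\big(\mu\in\operatorname{conv}\{Z_1,\dots,Z_n\}\big),\\
N(\mu)&:=\min\{n:p_n(\mu)\ge1/2\},\\
\alpha(\mu)&:=\inf_{\|u\|=1}\mathbb P(u^\top Z\ge u^\top\mu).
\end{aligned}
$$

**Theorem 1** (Depth and median feasibility)**.** *For every law of $Z$ and every $\mu$ with $\alpha(\mu)>0$,*

$$
\tfrac12\le\alpha(\mu)N(\mu)<2m+2\le3m+1. \tag{4}
$$

The bounds $1/2$ and $3m+1$ are due to Hayakawa et al. (2023), and we keep their union-bound proof of the first. For the second, they use the point of the hull nearest to $\mu$ to derive a recursion for laws with a density. They then remove the density assumption by smoothing and estimate the recursion. We use the same nearest point, but replace those steps by one double count, an instance of the sampling lemma of Gärtner and Welzl (2001). The proof is in Appendix A.

## 4 THE REGULARIZED ESTIMATOR: STABILITY AT ONE POINT

For $\lambda>0$, set $R:=2B/\lambda$ and

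$$
\begin{aligned}
\eta_\lambda&:=\operatorname*{arg\,max}_{\eta\in\mathbb R^m}\Big\{\eta^\top\mu-A(\eta)-\tfrac\lambda2\|\eta\|^2\Big\},\\
\hat\eta_\lambda&:=\operatorname*{arg\,max}_{\eta\in\mathbb R^m}\Big\{\eta^\top\mu-A_n(\eta)-\tfrac\lambda2\|\eta\|^2\Big\}.
\end{aligned}
$$

Both objectives are smooth and strongly concave on $\mathbb R^m$, so each has exactly one maximizer. Setting the gradients to zero gives the residual identities

$$
\nabla A(\eta_\lambda)+\lambda\eta_\lambda=\mu=\nabla A_n(\hat\eta_\lambda)+\lambda\hat\eta_\lambda. \tag{5}
$$

**Lemma 1** (One-point stability)**.** *For every sample,*

$$
\lambda\|\hat\eta_\lambda-\eta_\lambda\|\le\|\nabla A_n(\eta_\lambda)-\nabla A(\eta_\lambda)\|. \tag{6}
$$

This reduction, proved in Appendix B, is standard in strongly convex stochastic programming. Milz (2021) combines it with Hilbert-space concentration when the empirical gradient is an i.i.d. average. Here that gradient is a ratio of two dependent sums.

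## 5 FINITE-SAMPLE GENERALIZATION GUARANTEES

**Theorem 2** (Main theorem)**.** *Assume (2). Let $n\ge1$, $\lambda>0$, and $\delta\in(0,1)$. With probability at least $1-\delta$,*

$$
\|\hat\eta_\lambda-\eta_\lambda\|
\;\le\;R\min\Bigg\{1,\;e^{BR}\sqrt{\frac{3\log(2/\delta)}{n}}\Bigg\}
\;\le\;2\sqrt{\frac{\varepsilon_n(R,\delta)}{\lambda}}, \tag{7}
$$

*where*

$$
\varepsilon_n(R,\delta):=\frac{2BR}{n}+\big(e^{2BR}-1\big)\sqrt{\frac{m\log(1+2n)+\log(2/\delta)}{2n}}.
$$

*In addition, for every sample,*

$$
\big\|\mathbb E_{Q_{\hat\eta_\lambda}}T-\mu\big\|\le\lambda\|\eta_\lambda\|+B^2\|\hat\eta_\lambda-\eta_\lambda\|, \tag{8}
$$

$$
\mathrm{KL}(Q_{\hat\eta_\lambda}\|Q_{\eta_\lambda})\le\frac{B^2}{2}\|\hat\eta_\lambda-\eta_\lambda\|^2. \tag{9}
$$

Omitting the middle expression in (7) gives exactly Theorem 3 of Saravanan and Salla (2026). The only probabilistic step in our proof is the following lemma.

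**Lemma 2** (Weighted averages)**.** *Let $(w_i,U_i)_{i\le n}$ be i.i.d. pairs in $(0,1]\times\mathbb R^m$ with $\|U_i\|\le1$ and $\mathbb E[w_iU_i]=0$. Put $q:=\mathbb Ew_i$. For $0<s\le1$,*

$$
\mathbb P\Big(\Big\|\sum_iw_iU_i\Big\|\ge s\sum_iw_i\Big)\le2e^{-nqs^2/3}. \tag{10}
$$

**Rejection-sampling view.** Keep the $i$th vector with probability $w_i$. The kept vectors are independent and centered, and there are about $nq$ of them. The two weighted sums in (10) are the conditional expectations of their sum and their number. So, by Jensen's inequality, an exponential moment bound for the kept vectors also holds for the weighted sample. Appendix C proves the lemma and the theorem.

**Relation to earlier work.** Averaging out acceptance coins is a classical Monte Carlo device (see Casella and Robert, 1996). For the unweighted sum we use the hyperbolic-cosine potential of Pinelis (1994) with the chord bound of Hoeffding (1963), and we include the calculation in full.

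Among recent results on empirical tilts, King-Roskamp et al. (2026) prove a parametric rate in expectation for the closely related method of maximum entropy on the mean. Amoukou et al. (2026) use monotonicity of the gradient to bound the tilt error when $A$ itself is assumed strongly convex. We therefore do not claim the root-$n$ rate or the gradient reduction as new. Our contribution is a short route to the explicit bound (7), valid for all $n$, $\lambda$, and $\delta$.

## 6 DISCUSSION, LIMITATIONS, AND CONCLUSION

**Why the coin flips are used.** In our application the weights lie in $[e^{-2BR},1]$. One could apply a vector Hoeffding inequality to the numerator and bound the denominator below by $ne^{-2BR}$. That puts $e^{2BR}$ in place of $e^{BR}$ in (7). For large $BR$, the final comparison with $\varepsilon_n$ then loses a factor of order $BR$, so this shortcut does not recover the stated theorem. The scalar importance-sampling bound of Cardoso et al. (2022, Theorem 8) is likewise linear in the maximal density ratio. Lemma 2 pays only its square root.

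**Limitations.** Theorem 2 still requires bounded statistics, and its bound is still exponential in $B^2/\lambda$. The deductions of (8) and (9) are the usual smoothness arguments, as in Saravanan and Salla (2026); the simplification lies in (7). Theorem 1 addresses the median sample size only. Hayakawa et al. (2023) also prove bounds at higher confidence, which we do not reproduce.

**Conclusion.** The finite-sample stability of regularized reward calibration follows from the concentration of one weighted average. Estimating that average directly shortens the proof and removes the dimension from the bound.

## A Proof for Section 3 (Feasibility theory)

We use Carathéodory's theorem: a point in the convex hull of a subset of $\mathbb R^m$ is a convex combination of at most $m+1$ of its elements.

*Proof of Theorem 1.* Translate so that $\mu=0$, and drop $\mu$ from the notation.

**Step 1 (lower bound).** Fix a unit vector $u$. If the hull contains $0$, then $u^\top Z_i\ge0$ for some $i$. A union bound and an infimum over $u$ give $p_n\le n\alpha$. Hence $\alpha N\ge1/2$.

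**Step 2 (upper bound).** Among $Z_1,\dots,Z_{n+1}$, call an index *essential* if deleting it strictly increases the distance from $0$ to the hull. The point of the hull nearest to $0$ has a representation using at most $m+1$ indices, and no other index can be essential. By exchangeability, index $n+1$ is essential with probability at most $(m+1)/(n+1)$.

Let $v$ be the point of $\operatorname{conv}\{Z_1,\dots,Z_n\}$ nearest to $0$. It is nonzero with probability $1-p_n$. Given $Z_1,\dots,Z_n$ with $v\neq0$, the event $v^\top Z_{n+1}\le0$ has probability at least $\alpha$. On this event $v^\top(Z_{n+1}-v)<0$, so a small step from $v$ toward $Z_{n+1}$ reduces the norm, and $n+1$ is essential. Therefore

$$
\alpha(1-p_n)\le\frac{m+1}{n+1}.
$$

For $n=\lceil2(m+1)/\alpha\rceil-1$ this gives $p_n\ge1/2$, so $N<2(m+1)/\alpha$. ∎

## B Proof for Section 4 (Stability at one point)

*Proof of Lemma 1.* Put $h:=\hat\eta_\lambda-\eta_\lambda$. Convexity of $A_n$ gives $h^\top\nabla A_n(\hat\eta_\lambda)\ge h^\top\nabla A_n(\eta_\lambda)$. By (5),

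$$
\lambda\|h\|^2=h^\top\big(\nabla A(\eta_\lambda)-\nabla A_n(\hat\eta_\lambda)\big)\le h^\top\big(\nabla A(\eta_\lambda)-\nabla A_n(\eta_\lambda)\big).
$$

Cauchy–Schwarz now gives (6). ∎

## C Proofs for Section 5 (Finite-sample guarantees)

### C.1 Proof of Lemma 2 (weighted averages)

**Step 1 (unweighted sums).** Fix $x\in\mathbb R^m$, and let $Y$ be centered with $\|Y\|\le s$. Then

$$
\|x+Y\|^2\le\|x\|^2+s^2+2x^\top Y.
$$

The right side lies between $(\|x\|-s)^2$ and $(\|x\|+s)^2$, and its mean is their midpoint. The function $\cosh\sqrt r=\sum_{j\ge0}r^j/(2j)!$ is increasing and convex on $[0,\infty)$. Bounding it by its chord gives

$$
\mathbb E\cosh\|x+Y\|\le\frac{\cosh(\|x\|-s)+\cosh(\|x\|+s)}2=\cosh\|x\|\,\cosh s.
$$

Apply this successively to $k\ge0$ independent such vectors. Since $e^r\le2\cosh r$ and $\cosh s\le e^{s^2/2}$,

$$
\mathbb E\,e^{\|Y_1+\dots+Y_k\|}\le2e^{ks^2/2}. \tag{11}
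$$

**Step 2 (replace weights by coins).** Given the pairs $(w_i,U_i)$, draw independent $b_i\sim\operatorname{Bernoulli}(w_i)$. The triples $(w_i,U_i,b_i)$ are i.i.d., and $K:=\sum_ib_i\sim\operatorname{Bin}(n,q)$. Conditionally on $b=(b_1,\dots,b_n)$, the $K$ vectors $U_i$ with $b_i=1$ are independent, with mean $\mathbb E[w_iU_i]/q=0$.

For fixed $U_1,\dots,U_n$, the function

$$
\Phi(a):=\exp\Big(s\Big\|\sum_ia_iU_i\Big\|-s^2\sum_ia_i\Big),\qquad a\in\mathbb R^n,
$$

is convex, and the event in (10) is $\{\Phi(w)\ge1\}$. We apply Markov's inequality, then Jensen's inequality over the coins, then (11) to the kept vectors $sU_i$ conditionally on $b$:

$$
\mathbb P(\Phi(w)\ge1)\le\mathbb E\Phi(w)\le\mathbb E\Phi(b)\le2\,\mathbb Ee^{-Ks^2/2}=2\Big(1-q\big(1-e^{-s^2/2}\big)\Big)^n.
$$

For $s\le1$ we have $1-e^{-s^2/2}\ge s^2/(2+s^2)\ge s^2/3$, and (10) follows. ∎

### C.2 Proof of Theorem 2 (parameter, moment, and KL bounds)

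Write $h:=\hat\eta_\lambda-\eta_\lambda$ and $s:=e^{BR}\sqrt{3\log(2/\delta)/n}$.

**Step 1 (parameter error).** By (2), (3), and (5), $\|\eta_\lambda\|\le R$. Set

$$
w_i:=e^{\eta_\lambda^\top t_i-BR}\in[e^{-2BR},1],\qquad U_i:=\frac{t_i-\nabla A(\eta_\lambda)}{2B}.
$$

Then $\|U_i\|\le1$ and $q\ge e^{-2BR}$. Also $\mathbb E[w_iU_i]=0$, because $\nabla A(\eta_\lambda)=\mathbb E[w_it_i]/\mathbb Ew_i$. Since $\nabla A_n(\eta_\lambda)=\sum_iw_it_i/\sum_iw_i$, Lemma 1 gives

$$
\|h\|\le R\,\frac{\|\sum_iw_iU_i\|}{\sum_iw_i}\le R.
$$

If $s\le1$, Lemma 2 shows that the ratio exceeds $s$ with probability at most $\delta$. So, whatever the value of $s$, we have $\|h\|\le R\min\{1,s\}$ with probability at least $1-\delta$.

**Step 2 (the original constant).** Using $\min\{1,s\}^2\le s$, $\lambda R=2B$, and $BR\le\sinh(BR)$,

$$
\frac\lambda4\big(R\min\{1,s\}\big)^2\le\frac{BR}{2}\,s\le\big(e^{2BR}-1\big)\sqrt{\frac{3\log(2/\delta)}{16n}}\le\varepsilon_n(R,\delta).
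$$

This completes (7).

**Step 3 (moments and KL).** By (3), $\nabla A$ is $B^2$-Lipschitz. Together with (5), this gives

$$
\|\nabla A(\hat\eta_\lambda)-\mu\|\le\|\nabla A(\eta_\lambda)-\mu\|+B^2\|h\|=\lambda\|\eta_\lambda\|+B^2\|h\|,
$$

which is (8). Finally, (1), Taylor's theorem at $\hat\eta_\lambda$, and (3) give

$$
\mathrm{KL}(Q_{\hat\eta_\lambda}\|Q_{\eta_\lambda})=A(\hat\eta_\lambda-h)-A(\hat\eta_\lambda)+h^\top\nabla A(\hat\eta_\lambda)\le\frac{B^2}{2}\|h\|^2,
$$

which is (9). ∎
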